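# Classical hard thresholding reaches the optimal regime only for subgaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart and Lecué showed that a variant of iterative hard thresholding, driven by the sign of the residual, recovers all $s$-sparse vectors from $m\asymp s\ln(eN/s)$ subexponential measurements. They doubted that the classical algorithm could do the same. We prove that it cannot, however its constant stepsize is tuned to the matrix. Among symmetric laws with subexponential or stretched exponential tails, classical iterative hard thresholding works in the optimal regime if and only if the law is subgaussian. We also determine the order of the number of measurements it needs, which is $s\ln^{2/r}N$ for Weibull entries with exponent $r<2$. For Laplace entries, hard thresholding pursuit and compressive sampling matching pursuit also fail below $s\ln^2N$.

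*Key words and phrases:* compressive sensing, iterative hard thresholding, lower bounds, subexponential random matrices, leave-one-out analysis.

*AMS classification:* 94A12, 60B20, 65F10.

Let $A\in\mathbb R^{m\times N}$, and suppose that every $s$-sparse $x\in\mathbb R^N$ is to be reconstructed from $y=Ax$. Let $I_k(v)$ index the $k$ largest absolute entries of $v$, with ties resolved in favor of smaller indices, and let $H_k(v)=v_{I_k(v)}$. Classical iterative hard thresholding (IHT) [3], with stepsize $\mu>0$ and level $k\ge s$, starts at $x^0=0$ and iterates

$$x^{n+1}=H_k\big(x^n+\mu A^*(y-Ax^n)\big).\tag{1}$$

Write $\mathrm{LS}(U)$ for the minimizer of $\|y-Az\|_2$ among vectors supported on $U$. Hard thresholding pursuit (HTP) [7] and compressive sampling matching pursuit (CoSaMP) [17] also start at zero, and iterate respectively

$$x^{n+1}=\mathrm{LS}\big(I_k(x^n+A^*(y-Ax^n))\big),\qquad x^{n+1}=H_k\Big(\mathrm{LS}\big(\operatorname{supp}x^n\cup I_{2k}(A^*(y-Ax^n))\big)\Big).$$

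All three algorithms succeed under the restricted isometry property, which subgaussian matrices have in the optimal regime $m\asymp s\ln(eN/s)$, see [10]. Subexponential matrices may need $m\asymp s\ln^2(eN/s)$ for this property [2]. For $\ell_1$-minimization, the extra logarithm is an artifact of the analysis, as shown in [8] and, for heavier tails, in [13, 5]. Foucart and Lecué [9] reached the optimal regime with a thresholding algorithm too, by replacing the residual in (1) with a multiple of its sign and taking $k$ proportional to $s$. They considered it unlikely that the original algorithm would suffice.

The failure of the restricted isometry property does not settle this question, since a smaller stepsize might compensate for it. The closest negative results we know concern adversarially modified matrices [12] or worst-case objectives and starting points [15]. Spurious fixed points of (1) are studied in [4], in order to exclude them for Gaussian matrices. We show that, outside the subgaussian class, such fixed points exist and the algorithm started at zero converges to one.

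Throughout, $A=B/\sqrt m$, where the entries $b_{i,j}$ are independent copies of a fixed symmetric random variable $\xi$ satisfying

$$\mathbb E\xi^2=1,\qquad \mathbb P(|\xi|>t)\le Ce^{-ct^r}\quad\text{for some }C,c,r>0.\tag{2}$$

The subexponential case is $r=1$. Define

$$Q(p):=\inf\{t\ge0:\mathbb P(|\xi|>t)\le e^{-p}\},\qquad K(p):=\max\Big\{1,\sup_{1\le p'\le p}\frac{Q(p')}{\sqrt{p'}}\Big\},\qquad K_N:=K(3\ln N).$$

Thus $\xi$ is subgaussian exactly when $K_N$ is bounded. We call an infinite set $\mathcal N$ of integers *regular* if $\liminf_{N\in\mathcal N}K(\varepsilon\ln N)/K_N>0$ for every $\varepsilon>0$. "With high probability" means with probability tending to one as $N\to\infty$ in $\mathcal N$, uniformly in $s,k,m$.

**Theorem 1.** Fix a law satisfying (2), a regular set $\mathcal N$, a number $\theta\in(0,1)$, and an integer $\kappa\ge1$. There are constants $C_*,c_*>0$ such that the following holds with high probability whenever

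$$\ln^{C_*}N\le s\le N^{1-\theta},\qquad s\le k\le\kappa s,\qquad m\le N.\tag{3}$$

(a) If $C_*s\ln N\le m\le c_*K_N^2\,s\ln N$, there are two $s$-sparse unit vectors with the following property. For every $\mu>0$, one of them, $x$, makes the sequence (1) satisfy
$$\|x-x^n\|_2\ge\frac1{3\kappa}\qquad\text{for all }n\ge0.$$

(b) If $m\ge C_*K_N^2\,s\ln N$, then (1) with $\mu=1$ converges to $x$ for every $s$-sparse $x$.

**Corollary 2.** A law satisfying (2) is subgaussian if and only if there are constants $C,\kappa$ with the following property. Whenever $Cs\ln(eN/s)\le m\le N$, there is a level $k\in[s,\kappa s]$ such that, with probability at least $1/2$, some stepsize $\mu=\mu(A)$ makes (1) recover all $s$-sparse vectors.

**Theorem 3.** Let $\xi$ have the Laplace law, and fix $\theta,\kappa$ as above. There are constants $C_*,c_*>0$ such that the following holds with high probability under (3) when $C_*s\ln N\le m\le c_*s\ln^2N$.

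(a) For some $s$-sparse unit vector $x$, HTP satisfies $\|x-x^n\|_2\ge1/2$ for all $n$.

(b) If also $s\le N^{c_*}$, then for some $s$-sparse unit vector $x$, the first $N^{c_*}$ iterates of CoSaMP all vanish on the support of $x$.

**Remark.** We comment on the statements before proving them.

(i) For symmetric Weibull laws with exponent $r\in(0,2)$, the set of all integers is regular and $K_N^2\asymp\ln^{2/r-1}N$. The number of measurements beyond which optimally tuned IHT succeeds is therefore of order $s\ln^{2/r}N$. Order $s\ln N$ suffices for $\ell_1$-minimization [5] and, if $r\ge1$, for the algorithm of [9].

(ii) Every law satisfying (2) has a regular set. Indeed, with $r'=1+1/r$, the function $K(p)/p^{r'}$ tends to zero. Hence there are arbitrarily large $P$ at which it is at most twice its infimum over $[1,P]$. For $N=\lfloor e^{P/3}\rfloor$ large, this gives $K(\varepsilon\ln N)\ge\frac12(\varepsilon/4)^{r'}K_N$ for $\varepsilon\le1$.

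Corollary 2 follows. If $\xi$ is not subgaussian, apply Theorem 1(a) with $s=\lfloor\sqrt N\rfloor$ and $m$ a large constant multiple of $s\ln N$. The converse is classical [10].

(iii) Large stepsizes are excluded by an energy that decreases along (1) for every $\mu$. For small stepsizes, we choose $x$ so that the first iteration selects $k$ wrong columns, all leaning in a common direction, and we show that none is ever discarded. The main difficulty is to control each coordinate for all time, although these columns were selected using $A$.

The first lemma is deterministic. Its two-step energy is modeled on the one used for symmetric threshold networks [11]. We write $A_U$ for a column submatrix and $\rho_t:=\max_{|U|\le t}\|A_U\|^2$.

**Lemma 4.** Let $s\le k\le\kappa s$, and let $x$ be an $s$-sparse unit vector with $\|Ax\|_2^2=\rho_s$. If $\mu\rho_s\ge4$, then (1) satisfies $\|x-x^n\|_2\ge1/(3\kappa)$ for all $n$.

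*Proof.* Consider the symmetric function
$$\mathcal E(v,w):=\tfrac12\|v-w\|_2^2+\mu\langle y-Av,y-Aw\rangle.$$
The vector $x^{n+1}$ minimizes $\mathcal E(\cdot,x^n)$ over $k$-sparse vectors. Comparison with $x^{n-1}$ shows that $\mathcal E(x^{n+1},x^n)$ is nonincreasing. Since $\|H_k(A^*y)\|_2\ge\langle A^*y,x\rangle=\rho_s$, we have
$$\mathcal E(x^1,0)=\mu\rho_s-\tfrac12\mu^2\|H_k(A^*y)\|_2^2\le-\tfrac14\mu^2\rho_s^2.$$
On the other hand, with $\Delta=x^{n+1}-x^n$,
$$\mathcal E(x^{n+1},x^n)\ge\tfrac12\|\Delta\|_2^2-\mu\langle A\Delta,A(x-x^n)\rangle\ge-\tfrac12\mu^2\rho_{2k}^2\|x-x^n\|_2^2.$$
The claim follows from $\rho_{2k}\le2\kappa\rho_s$. □

From now on, $L=\ln N$, $K=K_N$, and $N\in\mathcal N$ is large. Generic constants $C,c$ do not depend on $C_*,c_*$. The symbol $\Pi$ denotes a power of $L$, whose exponent depends only on $r$ and may change between occurrences. We take $C_*$ so large that $\Pi s^{-1/6}\to0$ for each such power. In case (a), $K\le\Pi$ and $s\le m\le\Pi s$.

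Clipping the entries of $B$ at $\pm Q(3L)$ changes $B$ with probability at most $1/N$. Restoring unit variance multiplies it by $1+o(1)$, which merely rescales stepsizes and changes bounded restricted isometry constants by $o(1)$. Until Theorem 1 is proved, we may thus assume

$$|\xi|\le\tau:=2K\sqrt L,\quad\|\xi\|_{\psi_2}\le CK,\quad\mathbb E\xi^8\le C,\quad\mathbb P(|\xi|\ge Q(p))\ge e^{-p}\ \ (1\le p\le3L).$$

**Lemma 5.** Let $B'$ consist of $n$ rows of $B$. For a unit vector $u$, $\delta\in(0,1)$, and $p>0$,

$$\mathbb P\big(\|B'u\|_2^2\ge(1+\delta)n+CK^2p/\delta\big)\le e^{-p},\qquad\mathbb P\big(\|B'u\|_2^2\le(1-\delta)n\big)\le e^{-c\delta^2n}.\tag{4}$$

Moreover, each of the following holds with high probability.

(a) If $m\ge CK^2kL$, the restricted isometry constant of $A$ of order $3k$ is at most $1/4$.

(b) If $\delta$ is fixed and $m\ge C\delta^{-2}kL$, then $\|Av\|_2^2\ge(1-\delta)\|v\|_2^2$ for all $4k$-sparse $v$.

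(c) If $G$ consists of some rows of $A$, and $D$ is a set of at least $k$ indices independent of $G$, then
$$\max_{U\subseteq D,\ |U|\le k}\|G_U\|^2\le C\Big(1+\frac{K^2k}m\ln\frac{e|D|}k\Big).$$

*Proof.* An entry $X$ of $B'u$ satisfies $\|X\|_{\psi_2}\le CK$ and $\mathbb EX^8\le C$. For $Y=X^2-1$ and $-1\le t\le c/K^2$, the Cauchy–Schwarz inequality gives
$$\mathbb Ee^{tY}\le1+\tfrac12t^2\,\mathbb E\big[Y^2e^{(tY)_+}\big]\le e^{Ct^2}.$$
Chernoff's bound with $t=c\delta/K^2$ and $t=-c\delta$ yields (4). Parts (a) and (c) follow by a union bound over supports and nets of constant mesh. For (b), use the second bound in (4), nets of mesh $1/N$, and $\|A_U\|\le\tau\sqrt{|U|}$. □

The next two lemmas concern the sum $R_q$ of $q$ independent copies of $\xi$.

**Lemma 6.** For $\varepsilon\in(0,1)$, there is $\alpha(\varepsilon)>0$ such that, if $K$ exceeds a constant depending on $\varepsilon$, some $q_0\le L$ satisfies
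$$\mathbb P\big(R_{q_0}\ge\alpha(\varepsilon)K\sqrt{q_0L}\big)\ge N^{-\varepsilon}.$$

*Proof.* By regularity, there is $p\in[1,\varepsilon L/4]$ with $Q(p)\ge c(\varepsilon)K\sqrt p$. Let $q_0=\lfloor\varepsilon L/(2p)\rfloor\ge\varepsilon L/(4p)$. With probability at least $(e^{-p}/2)^{q_0}\ge N^{-\varepsilon}$, all the summands are at least $Q(p)$. Their sum is then at least $\frac12c(\varepsilon)K\sqrt{\varepsilon q_0L}$. □

In case (a) of Theorem 1, $K^2\ge C_*/c_*$ is large. Set

$$\Theta:=\frac{K^2sL}m\ge\frac1{c_*},\qquad\mu_0:=\frac4{\alpha(\theta/2)^2\,\Theta}\ge\frac1\Pi.$$

With high probability, the event of Lemma 6 with $\varepsilon=\theta/2$ occurs in the first $q_0$ entries of at least $s$ columns. Testing this submatrix against constant vectors gives

$$\mu_0\rho_s\ge4.\tag{5}$$

So Lemma 4 disposes of all $\mu\ge\mu_0$. For smaller stepsizes, we need large deviations of a prescribed, weaker size. They are obtained by summing over more rows.

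**Lemma 7.** For $\varepsilon\in(0,1/2)$, there are $\beta\ge1$ and $\eta,c_1>0$ with the following property. If $2\sqrt L\le\ell\le c_1K\sqrt L$, there is an integer $q\in[1/\varepsilon,\Pi]$ such that $Z=R_q/\sqrt q$ and $F(p):=\inf\{t:\mathbb P(Z>t)\le e^{-p}\}$ satisfy
$$F(\varepsilon L)\ge\ell/2,\qquad\mathbb P(|Z|>\beta\ell)\le N^{-3},\qquad F(p+\varepsilon L)\ge F(p)+\eta\ell\quad(\varepsilon L\le p\le L).$$

*Proof.* Take $q_0$ and $\alpha=\alpha(\varepsilon/4)$ from Lemma 6, which applies since $K\ge2/c_1$. Let $q\ge q_0$ be the smallest power of two with

$$\mathbb P(R_q>\sqrt q\,\ell)\le N^{-\varepsilon/2}.\tag{6}$$

Bernstein's inequality gives (6) for all $q\ge\tau^2L$, so $q\le\Pi$. By symmetry of $R_q-R_{q_0}$, we have $R_q\ge\alpha K\sqrt{q_0L}$ with probability at least $N^{-\varepsilon/4}/2$. Hence $\sqrt q\,\ell\ge\alpha K\sqrt{q_0L}$, and so
$$\tau\le(2/\alpha)\sqrt q\,\ell,\qquad q\ge(\alpha/c_1)^2q_0.$$
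The Hoffmann-Jørgensen inequality [14, Proposition 6.7] gives $\mathbb P(|R_q|>2t+\tau)\le4\mathbb P(|R_q|>t)^2$. A bounded number of applications, starting from (6), proves the second claim with $\beta$ independent of $c_1$.

Choose a power of two $J\ge\max\{4\beta^2,1/\varepsilon\}$, and then $c_1\le\alpha/\sqrt J$. Then $q/J\ge q_0$, so (6) fails for $q/2$ and for $q/J$. Its failure for $q/2$, together with symmetry, proves the first claim.

Finally, let $u=\sqrt qF(p)\le\beta\sqrt q\,\ell$. If $R_q\ge u$, splitting the sum into $J$ equal blocks and removing the smallest leaves at least $(1-1/J)u$. Therefore
$$\mathbb P\big(R_{q-q/J}\ge(1-1/J)u\big)\ge e^{-p}/J.$$
Adding an independent block that exceeds $\sqrt{q/J}\,\ell$, we obtain
$$\mathbb P\Big(Z>F(p)+\frac{\ell}{2\sqrt J}\Big)\ge\frac{e^{-p}N^{-\varepsilon/2}}J>e^{-p-\varepsilon L}.$$
This is the third claim, with $\eta=1/(2\sqrt J)$. □

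The next lemma is the core of the argument. It says that, along the trajectories of interest, $A^*A$ acts coordinatewise like $I+gg^*$ for a single vector $g$. Its proof uses the leave-one-out technique, for which see [16], on both columns and rows.

**Lemma 8.** There are constants $\beta\ge1$ and $\lambda\ge10^5$ with the following property. Fix $\delta\in(0,1)$, and take $C_*$ large and $c_*$ small in Theorem 1(a). With high probability, there are $g\in\mathbb R^N$ and disjoint sets $S,T$ of sizes $s,k$ such that, with
$$x=\mathbf 1_S/\sqrt s,\qquad y=Ax,\qquad\zeta=\langle g,x\rangle,\qquad\nabla(v)=A^*(y-Av),$$
the following statements hold.

(i) $T=I_k(A^*y)$ and $\mu_0(1+\|g_T\|_2^2)\le1/2$.

(ii) $\|g\|_\infty\le\beta\sqrt{\lambda/s}$, and $\frac12\sqrt{\lambda/s}\le g_j\le\min_{j'\in T}|g_{j'}|$ for $j\in S$.

(iii) There is a convex set $\mathcal C\ni0$ of vectors supported on $T$, mapped into itself by $v\mapsto v+\mu_0\nabla(v)_T$, on which

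$$\big|\nabla(v)_j-g_j\langle g,x-v\rangle+v_j\big|\le\begin{cases}\delta/\sqrt s,&j\notin S,\\5\zeta/\sqrt s,&j\in S.\end{cases}\tag{7}$$

*Proof.* The estimates below hold with high probability.

*Step 1: construction.* Fix a small $\varepsilon\le\theta/10$, to be specified in Step 3. Take $\beta,\eta$ from Lemma 7, and set $\lambda=\max\{10^5,9/\eta\}$ and $\ell=\sqrt{\lambda m/s}$. For small $c_*$, the lemma applies and provides $q$ and $F$.

Let $\Gamma$ consist of the first $q$ rows of $A$, and $G$ of the others. Put $g=\Gamma^*\mathbf 1/\sqrt q$ and $W=\Gamma-\mathbf 1g^*/\sqrt q$. Then

$$A^*A=gg^*+W^*W+G^*G,\tag{8}$$

and the $\sqrt m\,g_j$ are independent copies of $Z$. A subscript $j$ on a matrix denotes its $j$th column.

Let $S$ consist of the first $s$ indices with $F(\varepsilon L)\le\sqrt m\,g_j\le F(2\varepsilon L)$. They exist, since this event has probability at least $N^{-\varepsilon}-N^{-2\varepsilon}$. Set
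$$t_*=F\big(\ln(N/k)-2\varepsilon L\big)/\sqrt m,\qquad D=\{j:|g_j|>t_*\}.$$
Then $D\cap S=\emptyset$ and $|D|\le kN^{3\varepsilon}$. By Lemma 7, $\|g\|_\infty\le\beta\sqrt{\lambda/s}$ and $g_j\ge\frac12\sqrt{\lambda/s}$ on $S$, so $\sqrt\lambda/2\le\zeta\le\beta\sqrt\lambda$. Moreover, at least $k$ indices satisfy

$$g_j\ge F\big(\ln(N/k)-\varepsilon L\big)/\sqrt m\ge t_*+\eta\sqrt{\lambda/s}.\tag{9}$$

Let $\mathcal F$ be the $\sigma$-field recording the entries of each column of $\Gamma$, but not their order. It determines $g,S,D$. Given $\mathcal F$, the columns of $W$ are independent, uniformly permuted vectors with zero sum. In particular, they are centered.

Put $z=Gx$ and $\sigma=A^*y$. The inequalities of Hoeffding and Bernstein, together with (4), give

$$\|Wx\|_2+\|z\|_\infty\le\frac\Pi{\sqrt m},\quad\frac12\le\|z\|_2\le2,\quad\max_{j,j'}|(G^*G-I)_{j,j'}|\le C\sqrt{\frac Lm},\quad\max_i\sum_{j\in S}G_{i,j}^2\le\frac{2s}m.\tag{10}$$

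In particular, $\|y\|_2\le2\zeta$. Since $G_j$ is independent of $z-x_jG_j$ given $\Gamma$, Bernstein's inequality and (8) also give $\|\sigma-\zeta g\|_\infty\le2/\sqrt s$.

Define $T$ as the set of the $k$ largest $|\sigma_j|$ with $j\notin S$. By (9) and $\eta\lambda/2>4$, we have $T=I_k(\sigma)\subseteq D$. This proves (ii) and the first part of (i).

*Step 2: $T$ hardly depends on $W$ or on one row of $G$.* Fix a row index $i$ of $G$. Let $G'$ be $G$ without this row, and let $M$ consist of $W$ and this row. Put
$$\Sigma=A^*A-M^*M=gg^*+G'^*G',\qquad\tilde\sigma=\Sigma x.$$
Let $\mathcal F_i$ be generated by $\mathcal F$ and $G'$. We construct $\mathcal F_i$-measurable sets $U=U_i$ such that, simultaneously for all $i$,

$$U\subseteq T,\qquad|T\setminus U|\le3k^{2/3}.\tag{11}$$

By (10), $\|\sigma-\tilde\sigma\|_\infty\le a$ for a deterministic $a=\Pi/m$. Condition on $\mathcal F$ and $G'_S$. The variables $\tilde\sigma_j=\zeta g_j+\langle G'_j,G'x\rangle$, $j\notin S$, are then independent.

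We use the Cramér–Feller theorem [6]. If $X$ has variance one and is a sum of independent centered variables bounded by $b$, then $\mathbb P(X\ge t)$ equals the standard Gaussian tail times $1+O(b(1+t^3))$ for $0\le t\le cb^{-1/3}$. By (10), this applies to the normalized variable $\langle G'_j,G'x\rangle$ with $b=\Pi/\sqrt m$. By symmetry, and since the tails beyond $L-1$ are below $N^{-2}$, it yields
$$\mathbb P(X\ge t+t')\ge(1-\Pi/\sqrt m)\,\mathbb P(X\ge t)-N^{-2}\qquad(t\in\mathbb R,\ 0\le t'\le\Pi/\sqrt m).$$
Consequently, $\varphi(t):=\sum_{j\notin S}\mathbb P(|\tilde\sigma_j|\ge t)$ satisfies $\varphi(t+3a)\ge(1-\Pi/\sqrt m)\varphi(t)-1$ for $t\ge0$.

Let $t_0$ be the largest $t$ with $\varphi(t)\ge k-k^{2/3}$, and set $U=\{j\notin S:|\tilde\sigma_j|\ge t_0+3a\}$. We have
$$k-2k^{2/3}\le\varphi(t_0+3a)\le\varphi(t_0+a)<k-k^{2/3}.$$
Except with probability $2e^{-ck^{1/3}}$, it follows that $|U|\ge k-3k^{2/3}$ and that at most $k$ indices $j\notin S$ have $|\tilde\sigma_j|\ge t_0+a$. The set $\{j\notin S:|\sigma_j|\ge t_0+2a\}$ then contains $U$ and has at most $k$ elements, so it lies in $T$. A union bound over $i$ proves (11).

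*Step 3: the spectrum of $A_T^*A_T$.* Since $T\subseteq D$, Lemma 5(c) gives $\|G_T\|^2\le C(1+\kappa\varepsilon\Theta)$. By (4), $\|W_j\|_2^2\le(2q+CK^2L)/m$ for all $j$.

Take one of the sets $U$ from Step 2. Given $\mathcal F_i$, the mean of $W_jW_j^*$ has norm $\|W_j\|_2^2/(q-1)$. By Hoeffding's inequality applied entrywise, $W_UW_U^*$ is within $\Pi\sqrt k/m$ of its conditional mean. The columns in $T\setminus U$ contribute at most $\Pi k^{2/3}/m$. As $q\ge1/\varepsilon$, we obtain $\|W_T\|^2\le C(1+\kappa\varepsilon\Theta)$. Hence
$$\|g_T\|_2^2\le\|A_T\|^2\le\kappa\beta^2\lambda+C(1+\kappa\varepsilon\Theta),$$
where $C$ does not depend on $\varepsilon$. Choose $\varepsilon$ and then $c_*$ so small that $\mu_0(1+\|A_T\|^2)\le1/2$. This completes (i).

Lemma 5(b) gives $A_T^*A_T\succeq I/2$. Therefore, for any $V\subseteq T$,

$$\Delta^0=0,\quad\Delta^{d+1}=(I-\mu_0A_V^*A_V)\Delta^d+\mu_0f^d\quad\Longrightarrow\quad\|\Delta^d\|_2\le2\max_{d'<d}\|f^{d'}\|_2.\tag{12}$$

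*Step 4: leaving out one column.* Define $v^0=0$ and $v^{d+1}=v^d+\mu_0\nabla(v^d)_T$. Define $v^{d,j}$ in the same way with $T\setminus\{j\}$ in place of $T$. By Step 3, the residuals of all these iterations have norm at most $\|y\|_2\le2\zeta$. Put $h^{d,j}=G(x-v^{d,j})$. We claim that, for all $j$ and all $d\le N$,

$$|\langle G_j-x_jz,h^{d,j}\rangle|\le\frac C{\sqrt m}\Big(\sqrt L\,\|h^{d,j}\|_2+\tau L\|h^{d,j}\|_\infty\Big).\tag{13}$$

If $j\notin S$, then $T\setminus\{j\}$ indexes either the $k-1$ or the $k$ largest scores $|\sigma_{j'}|$ outside $S\cup\{j\}$. Thus $h^{d,j}$ is one of two vectors independent of $G_j$, and Bernstein's inequality applies to both.

If $j\in S$, condition on $\Gamma$, on the columns of $G$ outside $S$, and on the unordered entries of each row of $G_S$. This determines $z$, $T$, and $h^{d,j}$. The entries of $G_j$ are then independent, with means $z_i/\sqrt s$ and, by (10), variances at most $2/m$. Bernstein's inequality applies again, and a union bound proves (13).

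For $j\in T$, the difference $v^d-v^{d,j}$ obeys (12) with $V=T$ and $f^d=\nabla(v^{d,j})_je_j$. So

$$\|v^d-v^{d,j}\|_2\le2\max_{d'<d}|\nabla(v^{d',j})_j|.\tag{14}$$

By (13) and $\|\Gamma_j\|_2\le\Pi/\sqrt m$, the right-hand side is at most $\Pi/\sqrt s$ for $d\le N$. In particular, $\|v^d\|_\infty\le\Pi/\sqrt s$.

*Step 5: leaving out one row.* With the notation of Step 2, define
$$\tilde v^0=0,\qquad\tilde v^{d+1}=\tilde v^d+\mu_0\big(\Sigma(x-\tilde v^d)\big)_U.$$
These vectors are $\mathcal F_i$-measurable. Given $\mathcal F_i$, the columns of $M$ are independent and centered, with $q+1$ entries bounded by $2\tau/\sqrt m$. Hoeffding's inequality gives, for all $i$ and $d\le N$,

$$\|M(x-\tilde v^d)\|_2\le\Pi\|x-\tilde v^d\|_2/\sqrt m.\tag{15}$$

The difference $\Delta^d=(v^d)_U-\tilde v^d$ obeys (12) with $V=U$ and
$$f^d=\big(M^*M(x-\tilde v^d)-A^*A(v^d)_{T\setminus U}\big)_U.$$
Step 4 and (11) give $\|(v^d)_{T\setminus U}\|_2\le\Pi s^{-1/6}$ and $\|x-\tilde v^d\|_2\le\Pi+\|\Delta^d\|_2$. Also $\|M_T\|\le\|A_T\|\le\Pi$. Thus $\Delta_*=\max_{d\le N}\|\Delta^d\|_2$ satisfies $\Delta_*\le\Pi s^{-1/6}+\Pi\Delta_*/\sqrt m$, whence $\Delta_*\le\Pi s^{-1/6}$.

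Returning to (15), we find $\|M(x-v^d)\|_2\le\Pi s^{-1/6}$. Since $i$ is arbitrary,

$$\|W(x-v^d)\|_2+\|G(x-v^d)\|_\infty\le\Pi s^{-1/6}.\tag{16}$$

By Step 4, the same bound holds with $v^{d,j}$ in place of $v^d$.

*Step 6: conclusion.* Constants may now depend on $\lambda,\beta,\kappa$. By (16), the term $W^*W$ in (8) contributes at most $\Pi s^{-2/3}$ to any coordinate of $\nabla(v^d)$ or $\nabla(v^{d,j})$. The right-hand side of (13) is at most $C\sqrt{L/m}+\Pi s^{-2/3}$. Hence (14) improves to $\|v^d-v^{d,j}\|_2\le C/\sqrt s$. By (10), for $j\in T$,
$$\big|\langle G_j,G(v^d-v^{d,j})\rangle-v^d_j\big|\le C\sqrt{kL/m}\;\|v^d-v^{d,j}\|_2\le C\sqrt{L/m}.$$
For $j\notin T$, we have $v^{d,j}=v^d$. Altogether, for all $j$ and all $d\le N$,
$$\big|\nabla(v^d)_j-g_j\langle g,x-v^d\rangle+v^d_j\big|\le x_j|\langle z,h^{d,j}\rangle|+C\sqrt{L/m}+\Pi s^{-2/3}.$$
The first term vanishes off $S$ and is at most $4\zeta/\sqrt s$ on $S$. The others sum to at most $\delta/(2\sqrt s)$ when $C_*$ is large.

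The iteration contracts at rate $1-\mu_0/2$, so $\|v^d-v^N\|_2\le\Pi e^{-N/\Pi}$ for $d>N$. Thus (7) holds at every $v^d$, and we take for $\mathcal C$ the convex hull of these vectors. □

The main theorem now reduces to a one-dimensional recursion.

*Proof of Theorem 1.* Part (b) follows from Lemma 5(a), since IHT with $\mu=1$ recovers all $k$-sparse vectors when the restricted isometry constant of order $3k$ is below $1/2$ [10, Theorem 6.15].

For (a), Lemma 4 and (5) provide one vector that works for all $\mu\ge\mu_0$. We show that the vector $x$ of Lemma 8, with $\delta=(1+\kappa\beta^2\lambda)^{-2}$, works for all $\mu<\mu_0$. Put
$$\gamma=\|g_T\|_2^2\le\kappa\beta^2\lambda,\qquad\nu=\mu(1+\gamma)\le\tfrac12,\qquad\sigma_*=\min_{j\in T}|(A^*y)_j|.$$
Parts (i) and (ii) of the lemma, with (7) at $v=0$, give

$$\sigma_*\ge\frac{50\zeta}{\sqrt s},\qquad\zeta|g_j|\ge\sigma_*-\frac1{\sqrt s}\ \ (j\in T),\qquad\zeta|g_j|\le\sigma_*+\frac1{\sqrt s}\ \ (j\notin T).\tag{17}$$

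Define $u^0=0$ and $u^{n+1}=u^n+\mu\nabla(u^n)_T$. A step of size $\mu$ is a convex combination of steps of sizes $0$ and $\mu_0$, so every $u^n$ belongs to $\mathcal C$. Write
$$u^n=\frac{w_n\zeta}{1+\gamma}\,g_T+\Delta^n,\qquad w_n:=1-(1-\nu)^n.$$
By (7),
$$\Delta^{n+1}=(1-\mu)\Delta^n-\mu\langle g,\Delta^n\rangle g_T+\mu f^n,$$
where $f^n$ is supported on $T$ and $\|f^n\|_\infty\le\delta/\sqrt s$. Taking inner products with $g$ yields $|\langle g,\Delta^n\rangle|\le\kappa\beta\sqrt\lambda\,\delta$. Inserting this in the recursion, we get
$$\|\Delta^n\|_\infty\le\big(1-(1-\mu)^n\big)\frac{(1+\kappa\beta^2\lambda)\delta}{\sqrt s}\le\frac{w_n}{(1+\gamma)\sqrt s}.$$
For $n\ge1$, we have $w_{n+1}\ge3\nu/2$. Hence, by (17),

$$|u^{n+1}_j|\ge\frac{w_{n+1}}{1+\gamma}\Big(\sigma_*-\frac2{\sqrt s}\Big)\ge1.35\,\mu\sigma_*\qquad(j\in T).\tag{18}$$

Moreover, $|g_j\langle g,x-u^n\rangle|\le\zeta|g_j|+1/\sqrt s$. Thus (7) and (17) give

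$$\mu|\nabla(u^n)_j|\le\mu\Big(\sigma_*+\frac{2+5\zeta}{\sqrt s}\Big)\le1.2\,\mu\sigma_*\qquad(j\notin T).\tag{19}$$

We have $x^1=u^1$ because $T=I_k(A^*y)$. By (18) and (19), every later thresholding retains $T$ as well. Therefore $x^n=u^n$ for all $n$. Since $T\cap S=\emptyset$, we conclude that $\|x-x^n\|_2\ge1$. □

For Theorem 3, we return to unclipped entries, with $\mathbb P(|\xi|>t)=e^{-\sqrt2t}$. The supports may now change at every iteration. We control them through a weighted restricted isometry property, in the spirit of [18]. Note that $k=o(m)$.

**Lemma 9.** Under the assumptions of Theorem 3, let $G$ consist of all but at most two rows of $A$. Let $\omega\in[0,\infty)^N$ be independent of $G$, with $\sum_je^{-3\omega_j}\le20k$. For fixed $\delta\in(0,1)$, with high probability,
$$\|G_V^*G_V-I\|\le C\delta\qquad\text{whenever }\|\omega_V\|_2\le3\delta\sqrt m.$$

*Proof.* Let $\mathcal K$ be the set of unit vectors supported on such sets $V$. If the coordinates of a random vector $X$ have tails at most $2e^{-ct}$, then

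$$\mathbb E\sup_{u\in\mathcal K}\langle X,u\rangle\le\frac{9\delta\sqrt m}c+\mathbb E\big\|(|X|-3\omega/c)_+\big\|_2\le C\delta\sqrt m.\tag{20}$$

The Chevet-type inequality [1, Theorem 3.1] states that, for bounded symmetric sets $\mathcal K,\mathcal H$, a Laplace matrix $B'$, and Laplace vectors $X,X'$,
$$\mathbb E\sup_{u\in\mathcal K,h\in\mathcal H}\langle B'u,h\rangle\le C\Big(\sup_{\mathcal K}\|u\|_2\;\mathbb E\sup_{\mathcal H}\langle X',h\rangle+\sup_{\mathcal H}\|h\|_2\;\mathbb E\sup_{\mathcal K}\langle X,u\rangle\Big).$$
Taking the unit ball for $\mathcal H$ gives $\mathbb E\sup_{\mathcal K}\|Gu\|_2\le C$. Next, apply the inequality to an independent copy $G'$ of $G$, with $\mathcal H=G\mathcal K$. Given $X'$, the estimate (20) applies to $\sqrt m\,G^*X'/\|X'\|_2$. We obtain $\mathbb E\sup_{\mathcal K}|\langle G'u,Gu\rangle|\le C\delta$.

By decoupling, this bounds the expected supremum of the off-diagonal part of $\|Gu\|_2^2$, up to a factor $4$. The diagonal part is controlled by $\mathbb E\max_j|\|G_j\|_2^2-1|=o(1)$. So $\sup_{\mathcal K}|\|Gu\|_2-1|$ has mean at most $C\delta$. It is an $m^{-1/2}$-Lipschitz function of the entries of $B$, and its variance is $O(1/m)$ by the Poincaré inequality for the Laplace law. □

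*Proof of Theorem 3.* Define now $\ell$ by $e^{-\sqrt2\ell}=4k/N$, and put $\lambda=s\ell^2/m$. By decreasing $c_*$, we can make $\lambda$ exceed any constant. For $i\in\{1,2\}$, let $i'=3-i$, let $g^i$ be the $i$th row of $A$, and define the deficits $d^i_j=(\ell-|b_{i,j}|)_+$.

Elementary moment estimates show that, with high probability, each of these rows has at least $3k$ zero deficits, and
$$\sum_je^{-3d^i_j}\le9k,\qquad\sum_j\big(|b_{i,j}|+\tfrac12|b_{i',j}|-\ell\big)_+^2=o(m).$$
Indeed, both sums have mean at most $8k$, and the first has independent terms in $[0,1]$. Call $V$ *$(i,t)$-good* if $\|d^i_V\|_2\le t\sqrt m$. Every set $V$ satisfies $\|g^i_V\|_2\le\ell\sqrt{|V|/m}+o(1)$, and $(i,t)$-good sets satisfy

$$\|g^i_V\|_2\ge\ell\sqrt{|V|/m}-t,\qquad\|g^{i'}_V\|_2\le2t+o(1).\tag{21}$$

Fix a small constant $\delta$. We use the following selection principle.

*If $a>0$ and $\|f_V\|_2\le\delta a/2$ for all $(i,2\delta)$-good $V$, then $I_k(ag^i+f)$ and $I_{2k}(ag^i+f)$ are $(i,\delta)$-good.*

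Otherwise, since $\ell=o(\sqrt m)$, the selected set contains a set $V$ of indices with positive deficits and $\delta\sqrt m<\|d^i_V\|_2\le2\delta\sqrt m$. Match each $j\in V$ with a distinct unselected $j'$ of zero deficit. Then $ad^i_j/\sqrt m\le|f_j|+|f_{j'}|$. Taking $\ell_2$-norms gives a contradiction.

(a) Using only the first two rows, choose a set $S$ of $s$ indices with $b_{1,j}\in[\ell/4,\ell/3]$ and $b_{2,j}\in[\ell/100,\ell/80]$. This is possible with high probability. Put $x=\mathbf 1_S/\sqrt s$ and $\zeta_i=\langle g^i,x\rangle$. Then $\sqrt\lambda/100\le\zeta_i\le\sqrt\lambda/3$ and $\zeta_2\le\zeta_1/20$. Apply Lemma 9 to the remaining rows $G$, with $\omega=0$ on $S$ and $\omega=\min\{d^1,d^2\}$ elsewhere. Assume $\lambda\ge\delta^{-4}$.

Since $A^*y=\zeta_1g^1+(\zeta_2g^2+G^*Gx)$ and $5\delta\zeta_2+2\le\delta\zeta_1/2$, the first support is $(1,\delta)$-good.

Suppose that a support $T$ of size $k$ is $(i,\delta)$-good. Let $u=\mathrm{LS}(T)$, and let $a_1,a_2$ be the first two entries of $y-Au$. They are at most $\|y\|_2\le\sqrt\lambda$ in absolute value. The normal equations read
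$$a_ig^i_T+a_{i'}g^{i'}_T=\big(G^*G(u-x)\big)_T.$$
Taking norms, and then inner products with $u$, we get from (21) and Lemma 9
$$\tfrac12|a_i|\sqrt\lambda\le3\delta\sqrt\lambda+2(\|u\|_2+1),\qquad\tfrac12\|u\|_2^2-2\|u\|_2\le|a_i|\zeta_i+3\delta\sqrt\lambda\,\|u\|_2.$$
Hence $\|u\|_2\le C\delta\sqrt\lambda$, $|a_i|\le C\delta$, and $a_{i'}\ge\zeta_{i'}-C\delta^2\sqrt\lambda\ge\sqrt\lambda/200$. The next vector to be thresholded is $a_{i'}g^{i'}+f$, where
$$f=x+a_ig^i+(G^*G-I)(x-u).$$
On an $(i',2\delta)$-good set $V$, (21) and Lemma 9 for $S\cup T\cup V$ give $\|f_V\|_2\le C\delta^2\sqrt\lambda\le\delta a_{i'}/2$. So the next support is $(i',\delta)$-good.

By induction, the supports alternate between the two kinds of good sets. Deficits on $S$ are at least $2\ell/3$, so each support contains at most $9\delta^2s/(4\lambda)\le s/2$ indices of $S$. This proves (a).

(b) Now let $g=g^1$ and $d=d^1$, and let $G$ consist of rows $2,\dots,m$. Using only the first row, choose $S$ with $b_{1,j}\in[\ell/4,\ell/3]$. Put $x=\mathbf 1_S/\sqrt s$, $\zeta=\langle g,x\rangle$, and $z=Gx$. Apply Lemma 9 with $\omega=0$ on $S$ and $\omega=d$ elsewhere.

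For a small constant $\varepsilon$, let $D=\{j:d_j\le\varepsilon\ell\}$. It is disjoint from $S$, and $|D|\le8ke^{\sqrt2\varepsilon\ell}$ with high probability. By [1, Theorem 4.2], with high probability all $U\subseteq D$ with $|U|\le k$ satisfy

$$\|G_U\|\le C\Big(1+\sqrt{k/m}\,\ln(3|D|/k)\Big)\le C'\varepsilon\sqrt\lambda,\tag{22}$$

provided $\lambda\ge\varepsilon^{-2}$.

First run CoSaMP with its selections restricted to $D$. We claim that, for all $n$,
$$\|x^n\|_2\le1,\qquad a:=\zeta-\langle g,x^n\rangle\ge\zeta/5.$$
This is clear for $n=0$. If it holds for $n$, then (22) shows that $h=G(x-x^n)$ satisfies $\|h\|_2\le C_0\varepsilon a$, with $C_0$ depending only on $\kappa$. The selection principle remains valid within $D$, which contains all indices of zero deficit. For $\varepsilon\le\delta/(4C_0)$, it shows that the selected set $T$ of size $2k$ is $(1,\delta)$-good.

The vector $u_0=\zeta g_T/\|g_T\|_2^2$ fits the first measurement exactly, and $1/(6\sqrt\kappa)\le\|u_0\|_2\le1/4$. By Lemmas 5(b) and 9, the least-squares solution $u$ on $\operatorname{supp}x^n\cup T$ satisfies
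$$(1-\delta)(1+\|u\|_2^2)\le\|A(x-u)\|_2^2\le\|G(x-u_0)\|_2^2\le(1+C\delta)(1+\|u_0\|_2^2).$$
So $\|u\|_2\le1.1\|u_0\|_2$ for small $\delta$. Since $x^{n+1}=H_k(u)$,
$$\langle g,x^{n+1}\rangle\le\frac{\ell\sqrt{k/m}+o(1)}{\ell\sqrt{2k/m}-\delta}\cdot1.1\,\zeta\le\frac45\zeta.$$
This proves the claim.

It remains to show that the restriction is inactive. Fix an iteration and $3k$ indices of zero deficit. By Lemma 9, at least $2k$ of them have $|\langle G_j,h\rangle|\le2\|h\|_2/\sqrt k$. For large $\lambda$, both this bound and $|\langle z,h\rangle|/\sqrt s$ are at most $\varepsilon a\ell/(4\sqrt m)$. An index $j\notin D$ can therefore enter the unrestricted selection only if

$$|\langle G_j-x_jz,h\rangle|\ge\frac{ad_j}{2\sqrt m}\ge\frac{d_j\|h\|_2}{2C_0\varepsilon\sqrt m}.\tag{23}$$

The restricted trajectory depends only on $g$, $z$, and $G_D$. Condition on $g$, $G_D$, and the unordered entries of each row of $G_S$. For $j\notin D$, the entries of $\sqrt m\,(G_j-x_jz)$ are then independent, centered, and uniformly subexponential. For $j\in S$, this uses the bound $\max_{i\ge2}s^{-1}\sum_{j\in S}e^{|b_{i,j}|/4}\le2$, which fails with probability $O(m/s^2)$ by a fourth moment estimate.

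By Bernstein's inequality, (23) has probability at most $2e^{-c_0d_j/\varepsilon}$, with $c_0$ independent of $\varepsilon$. For $\varepsilon\le c_0/6$, the sum over $j\notin D$ is at most
$$2e^{-c_0\ell/2}\sum_je^{-3d_j}\le18k\,e^{-c_0\ell/2}.$$
Since $\ell\ge\theta L/2$ and $s\le N^{c_*}$, a union bound over $N^{c_*}$ iterations completes the proof when $c_*$ is small. □

**Remark.** The lower bounds concern uniform recovery, and the bad vectors depend on $A$. For a law that is not subgaussian and the original stepsize $\mu=1$, only Lemma 4 and (5) are needed. In that case, Theorem 1(a) holds for all $1\le s\le N^{1-\theta}$ and $\ln N\le m\le c_*K_N^2s\ln N$. The results do not cover stepsizes that vary with the iteration, levels $k$ of larger order than $s$, or CoSaMP beyond the stated number of iterations.
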